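\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,framed,tabularx,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1:} }{\hfill$\Box$\par\smallskip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{First-Order Complexity of Self-Concordant Minimization with Domain Tests:
Application to Controllability Scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dimension-free complexity of deterministic first-order methods
for a self-concordant objective over a closed convex set, when a query
outside the open objective domain reveals only that it lies outside.
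Let $L$ bound the Hessian at one minimizer, $R$ the initial distance to it,
and $\Delta\geq1$ the initial objective gap. No strong convexity is assumed.
For $\Lambda=LR^2$ above an absolute constant and accuracy
$\varepsilon\leq1/20$, the complexity has order
$\sqrt{\Lambda\Delta}+\sqrt{\Lambda/\varepsilon}$ if $\Delta\leq\Lambda$, and
order $\Lambda\log\Delta+\sqrt{\Lambda/\varepsilon}$ if $\Delta\geq\Lambda^7$.
Between these ranges we determine it up to a factor $\log\Lambda$.
For objectives defined everywhere, it has order
$\sqrt{\Lambda\min\{\Delta,\Lambda\}}+\sqrt{\Lambda/\varepsilon}$ for every
$\Delta\geq1$. Thus self-concordant functions are strictly harder than
quadratics with the same curvature at the solution, and an open domain has a
further unavoidable cost.
On compact sets, the domain-aware Armijo projected-gradient method also has a
polynomial iteration bound in terms of the curvature at the solution.
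For the volumetric controllability score with candidate exclusion, the
resulting bounds do not depend on the system matrix, the input directions, or
the horizon.
\end{abstract}

\section{Introduction}

Log-determinant criteria in control, statistics, and experimental design are
finite only on an open set. A gradient method can handle them by projecting
onto the explicit constraints and discarding each trial point at which the
objective is undefined \cite{songsiri}.
Sato \cite{sato} showed that, under boundary blow-up, the Armijo method of
this kind keeps its step sizes bounded away from zero and converges at rate
$\mathcal O(1/K)$. The constant in that rate contains the largest Hessian norm
near the initial sublevel set. For the controllability scores treated there,
this norm can be exponential in the state dimension
(Remark~\ref{rem:exponential}). We therefore ask how much of the cost is real,
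and how much is lost because a failed domain test returns no derivative
information.

We answer these questions for self-concordant objectives \cite{nn,nesterov}.
Proximal-gradient methods for this class were introduced in \cite{trandinh}.
The Frank--Wolfe rates in \cite{dvurechensky,carderera} again use a
sublevel-set smoothness constant, which Zhao and Freund \cite{zhao} avoid for
logarithmically homogeneous barriers.
Rates governed by the curvature near a solution are known under other
smoothness hypotheses \cite{fox,tyurin}, and Lobanov \cite{lobanov} gives lower
bounds under $(H_0,H_1)$-smoothness.
With Hessians available, path following needs about $\sqrt\Delta$ steps, up to
logarithms \cite{dn}.
These works do not determine how the first-order complexity of self-concordant
minimization depends on the initial gap or on the domain.

Our contributions are the following.
\begin{enumerate}
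\item
We bound the Hessian at any point by the Hessian at the solution, up to a
factor quadratic in a Bregman divergence. This yields a polynomial bound for
the method of \cite{sato} on compact sets. It also yields an accelerated method
whose bound, rejected trials included, has no logarithmic factor.
\item
We prove a matching lower bound for deterministic methods. At fixed accuracy,
the complexity rises from order $\sqrt\Lambda$ to order $\Lambda$ as $\Delta$
rises from $1$ to $\Lambda$. The hard instance is the conjugate of a modified
log-determinant of a tridiagonal matrix.
\item
For $\Delta\geq\Lambda^7$, we show that an open domain replaces the term
$\Lambda$ by $\Lambda\log\Delta$, with matching bounds.
\item
We derive explicit bounds for both controllability scores under candidate
exclusion.
\end{enumerate}

Section~\ref{sec:general} states the general results,
Section~\ref{sec:scores} treats controllability scoring, and
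Section~\ref{sec:conclusion} lists what remains open. Proofs are collected in
the Appendix.

{\it Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_C$ for the
projection onto $C$, $e_j$ for the standard basis vectors, and $\bm1$ for the
all-ones vector. For convex $f$, set
\begin{align*}
\|v\|_p&:=(v^\top\nabla^2f(p)v)^{1/2},\qquad
\lambda(p):=\|\nabla^2f(p)\|^{1/2},\\
D(q,p)&:=f(q)-f(p)-\nabla f(p)^\top(q-p).
\end{align*}
The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $\mathcal O$ hide absolute
constants unless stated otherwise.

\section{Open-domain complexity under self-concordance}
\label{sec:general}

The problem is
\begin{framed}
\vspace{-1em}
\begin{align}
\label{prob}
\text{minimize}\quad f(p)\qquad\text{subject to}\quad p\in C\cap U.
\end{align}
\vspace{-1.5em}
\end{framed}

\begin{assumption}
\label{ass:sc}
The set $C\subseteq\Real^d$ is closed and convex, and $U\subseteq\Real^d$ is
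open and convex. The function $f:U\to\Real$ is convex and $C^3$, tends to
$+\infty$ at every boundary point of $U$, and satisfies
\begin{align}
\label{eq:sc}
|\nabla^3f(p)[v,v,v]|\leq2\|v\|_p^3
\qquad(p\in U,\ v\in\Real^d).
\end{align}
\end{assumption}

We call such an $f$ self-concordant. Its Hessian may be singular.

\begin{assumption}
\label{ass:data}
A point $p^{(0)}\in C\cap U$ is given, and \eqref{prob} has a solution
$p^\star$, with value $f^\star$, such that
\begin{align*}
\nabla^2f(p^\star)\preceq LI,\quad
\|p^{(0)}-p^\star\|\leq R,\quad
f(p^{(0)})-f^\star\leq\Delta.
\end{align*}
Here $\Delta\geq1$ and $\Lambda:=LR^2\geq1$.
\end{assumption}

A \emph{query} at $p$ returns $(f(p),\nabla f(p))$ if $p\in U$, and otherwise
only the message $p\notin U$. This combines the first-order and domain oracles
of \cite{carderera}. A method knows $C$, $p^{(0)}$, $L$, $R$, $\Delta$, and
$\varepsilon$. It must return an \emph{$\varepsilon$-solution}, meaning a point
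$p\in C\cap U$ with $f(p)-f^\star\leq\varepsilon$.

Let $\cN$ be the least number of queries with which a deterministic method
achieves this on all instances in all dimensions. Let $\cN_{\rm full}$ be the
same number for instances with $U=\Real^d$. By rescaling $p$, both depend only
on $(\Lambda,\Delta,\varepsilon)$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $\Lambda_0$ such that, for
$\Lambda\geq\Lambda_0$, $\Delta\geq1$, and $0<\varepsilon\leq1/20$,
\begin{align*}
\cN_{\rm full}&\asymp\sqrt{\Lambda/\varepsilon}
+\sqrt{\Lambda\min\{\Delta,\Lambda\}},\\
\cN&\asymp\sqrt{\Lambda/\varepsilon}+
\begin{cases}
\sqrt{\Lambda\Delta},&\Delta\leq\Lambda,\\
\Lambda\log\Delta,&\Delta\geq\Lambda^7.
\end{cases}
\end{align*}
For $\Lambda<\Delta<\Lambda^7$,
\begin{align*}
\sqrt{\Lambda/\varepsilon}+\Lambda\lesssim\cN
\lesssim\sqrt{\Lambda/\varepsilon}+\Lambda\log\Lambda.
\end{align*}
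\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:accelerated} when
$\Delta\leq\Lambda$ and from Theorem~\ref{thm:large} otherwise. The lower
bounds follow from Theorems~\ref{thm:lower1} and~\ref{thm:lower2} and from
$\cN\geq\cN_{\rm full}$.
\end{proof}

For a quadratic, $\mathcal O(\sqrt{\Lambda/\varepsilon})$ queries suffice
whatever the initial gap. The remaining terms are thus the cost of knowing the
curvature only at the solution.

\subsection{Relation to existing first-order results}

Table~\ref{tab} lists the quantities that enter the closest earlier bounds.

\begin{table*}[t]
\centering
\caption{First-order guarantees for convex objectives on an open domain.}
\label{tab}
\footnotesize
\begin{tabularx}{\linewidth}{@{}p{3.3cm}p{4.3cm}p{1.3cm}X@{}}
\hline
Reference & Objective class & Order in $\varepsilon$ & Curvature information\\
\hline
Sato \cite{sato} & $C^2$ with boundary blow-up & $\varepsilon^{-1}$ &
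Hessian bound near the initial sublevel set\\
Carderera et al.\ \cite{carderera} & Generalized self-concordant &
$\varepsilon^{-1}$ & Hessian bound on the initial sublevel set\\
Zhao and Freund \cite{zhao} & Logarithmically homogeneous barrier &
$\varepsilon^{-1}$ & Barrier parameter\\
Tyurin \cite{tyurin} & $\|\nabla^2f\|\leq\ell(\|\nabla f\|)$ &
$\varepsilon^{-1/2}$ & The function $\ell$; the method projects onto the
closure of the domain\\
This paper & Self-concordant & $\varepsilon^{-1/2}$ &
Hessian bound at one minimizer\\
\hline
\end{tabularx}
\end{table*}

We use four standard facts \cite[Ch.~2]{nn}, \cite[Sec.~5.1]{nesterov}.
Let $p\in U$ and $t:=\|q-p\|_p$.
\begin{enumerate}
\item[(F1)] $|\nabla^3f(p)[h,v,v]|\leq2\|h\|_p\|v\|_p^2$.
\item[(F2)] If $t<1$, then $q\in U$.
\item[(F3)] If $q\in U$ and $t\leq1/2$, then
$\frac12\|v\|_p\leq\|v\|_q\leq2\|v\|_p$ and $D(q,p)\leq t^2$.
\item[(F4)] If $q\in U$, then $D(q,p)\geq t-\log(1+t)$. Consequently,
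$t\leq2D(q,p)+\min\{1/2,\sqrt{2D(q,p)}\}$.
\end{enumerate}
Only (F2) requires boundary blow-up. We also use the following property of
projections \cite[Thm.~10.9]{beck}.
\begin{enumerate}
\item[(F5)] For $z\in C$ and $g\in\Real^d$, the ratio $\|P_C(z-ag)-z\|/a$ is
nonincreasing in $a>0$.
\end{enumerate}

\subsection{Curvature control without sublevel localization}

\begin{lemma}
\label{lem:hessian}
Under Assumption~\ref{ass:sc}, for all $p,q\in U$ and $v\in\Real^d$,
\begin{align}
\label{eq:poly}
\|v\|_p\leq\bigl(2+4D(q,p)\bigr)\|v\|_q.
\end{align}
Moreover, each of $\|v\|_p$ and $\|v\|_q$ is at most $2\e^{2D(p,q)}$ times the
other.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hessian}.
\end{proof}

Since $U$ is open, $\nabla f(p^\star)^\top(p-p^\star)\geq0$ for all $p\in C$.
Hence $D(p^{(0)},p^\star)\leq\Delta$, and Lemma~\ref{lem:hessian} gives
\begin{align}
\label{eq:lambda}
\lambda(p)\leq\bigl(2+4D(p^\star,p)\bigr)\sqrt L,\qquad
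\lambda(p^{(0)})\leq2\e^{2\Delta}\sqrt L.
\end{align}
The quantity $D(p^\star,p)$ is the slack in the convexity inequality at $p$,
which the usual convergence proofs discard. By \eqref{eq:lambda}, it is large
wherever the curvature is large, so it compensates for a short step.

We first apply this to \cite[Alg.~1]{sato} with zero stopping tolerance. That
method moves from $p$ to $q_\alpha:=P_C(p-\alpha\nabla f(p))$, where $\alpha$ is
the first of $\bar\alpha,\rho\bar\alpha,\rho^2\bar\alpha,\ldots$ such that
$q_\alpha\in U$ and
$f(q_\alpha)\leq f(p)+\sigma\nabla f(p)^\top(q_\alpha-p)$. Here $\bar\alpha>0$
and $\sigma,\rho\in(0,1)$.

\begin{theorem}
\label{thm:armijo}
Let Assumptions~\ref{ass:sc} and~\ref{ass:data} hold, let $C$ have diameter at
most $\bar R$, and put $\Gamma:=\max\{1,L\bar R^2,\bar R^2/\bar\alpha\}$.
For $0<\varepsilon\leq1$, the Armijo method reaches an $\varepsilon$-solution
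within $c\,\Gamma(\Delta+1/\varepsilon)$ iterations, where $c$ depends only on
$\sigma$ and $\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hessian}.
\end{proof}

\subsection{Domain-aware acceleration}

We use the accelerated step of Auslender and Teboulle \cite{at}. Given
$p\in C\cap U$, $z\in C$, and $\gamma>0$, the \emph{trial} with parameter
$\tau\in(0,1/2]$ is
\begin{align}
\label{eq:trial}
\begin{aligned}
\gamma^+&:=(1-\tau)\gamma,& y&:=p+\tau(z-p),\\
z^+&:=P_C\Bigl(z-\frac{\tau}{\gamma^+}\nabla f(y)\Bigr),&
p^+&:=y+\tau(z^+-z).
\end{aligned}
\end{align}
Both $y$ and $p^+=(1-\tau)p+\tau z^+$ lie in $C$. The trial \emph{passes} if
\begin{align}
\label{eq:test}
y\in U,\quad p^+\in U,\quad D(p^+,y)\leq\frac{\gamma^+}{4}\|z^+-z\|^2.
\end{align}
The conditions are checked in this order, using at most two queries.

\begin{algorithm}[t]
\caption{Domain-aware accelerated projected gradient}
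\label{alg}
\textbf{Input:} $p^{(0)}\in C\cap U$, $R$, $\Delta$, and $\varepsilon$.
\begin{algorithmic}[1]
\STATE Set $p:=z:=p^{(0)}$, $\gamma:=\Delta/R^2$, and $\tau:=1/2$.
\WHILE{$2R^2\gamma>\varepsilon$}
\IF{the trial $\tau$ passes}
\STATE Double $\tau$ until $\tau=1/2$ or the trial $2\tau$ fails.
\ELSE
\STATE Halve $\tau$ until the trial $\tau$ passes.
\ENDIF
\STATE Set $(p,z,\gamma):=(p^+,z^+,\gamma^+)$ from the trial $\tau$.
\ENDWHILE
\RETURN $p$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:accelerated}
Under Assumptions~\ref{ass:sc} and~\ref{ass:data}, for every $\varepsilon>0$,
Algorithm~\ref{alg} returns an $\varepsilon$-solution after
\begin{align*}
\mathcal O\bigl(\Delta+\sqrt{\Lambda\Delta}+\sqrt{\Lambda/\varepsilon}\bigr)
\end{align*}
queries and projections, counting all trials.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:accelerated}.
\end{proof}

Algorithm~\ref{alg} does not use $L$. When $\Delta>\Lambda$, we precede it by a
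phase that does. This phase takes steps of fixed length, as in normalized
gradient descent \cite[Sec.~3.2]{nesterov}, in the constrained form studied in
\cite{richtarik}. When an iterate leaves $U$, bisection supplies a gradient
from a point near the boundary.

\begin{theorem}
\label{thm:large}
Let Assumptions~\ref{ass:sc} and~\ref{ass:data} hold with $\Delta\geq\Lambda$.
A deterministic method finds an $\varepsilon$-solution with
$\mathcal O(\Lambda\log(2\Delta)+\sqrt{\Lambda/\varepsilon})$ queries.
The factor $\log(2\Delta)$ can be omitted if $U=\Real^d$, or if every failed
query also returns a hyperplane separating the query from $U$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:large}.
\end{proof}

\subsection{Lower bounds}

Both lower bounds hold with $C=\Real^d$, and also when $C$ is the ball of radius
$R$ about $p^{(0)}$.

\begin{theorem}
\label{thm:lower1}
For $\Lambda,\Delta\geq1$ and $0<\varepsilon\leq1/20$,
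\begin{align*}
\cN_{\rm full}\gtrsim\sqrt{\Lambda/\varepsilon}
+\sqrt{\Lambda\min\{\Delta,\Lambda\}}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower1}.
\end{proof}

The proof follows the classical plan of revealing one coordinate per query
\cite{ny,carmon}. The usual max-type instances hide a coordinate by being
locally constant in it, which self-concordance forbids unless the function is
constant in that coordinate everywhere. We use a property of Gaussian random
walks instead: beyond the last site carrying a potential, the variance grows
exactly linearly. This makes all hidden partial derivatives vanish.

\begin{theorem}
\label{thm:lower2}
There is an absolute constant $\Lambda_0$ such that
$\cN\gtrsim\Lambda\log\Delta$ whenever $\Lambda\geq\Lambda_0$,
$\Delta\geq\Lambda^7$, and $\varepsilon\leq1$. This remains true if queries in
$U$ return derivatives of all orders.
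\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower2}.
\end{proof}

Together with the last sentence of Theorem~\ref{thm:large}, this attributes the
logarithm to the lack of information in a failed domain test.

\section{Controllability Scoring with Candidate Exclusion}
\label{sec:scores}

Let $A\in\Real^{n\times n}$ and $T>0$. Let $b_1,\ldots,b_k$, with $k\geq2$, be
the input directions that remain after exclusion, and assume that
$(A,[b_1\ \cdots\ b_k])$ is controllable. Put
\begin{align*}
W_i:=\int_0^T\e^{At}b_ib_i^\top\e^{A^\top t}\,\mathrm dt,\qquad
W(p):=\sum_{i=1}^kp_iW_i.
\end{align*}
The volumetric and average-energy controllability scores minimize
$f_{\rm V}(p):=-\log\det W(p)$ and $f_{\rm A}(p):=\tr W(p)^{-1}$, respectively,
over the points of the probability simplex $C\subset\Real^k$ with
$W(p)\succ O$. Both minima are attained, and $p^{(0)}:=\bm1/k$ is feasible
\cite{sato}. Set $\beta:=\max_i\|W_i\|$ and $\vartheta:=\beta f_{\rm A}^\star$.

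\begin{corollary}
\label{cor:scores}
Let $0<\varepsilon\leq1$ and start from $p^{(0)}=\bm1/k$.
\begin{enumerate}
\item
The Armijo method reaches $f_{\rm V}\leq f_{\rm V}^\star+\varepsilon$ in
$\mathcal O(kn^2(n\log k+1/\varepsilon))$ iterations, with a constant depending
only on $\bar\alpha$, $\sigma$, and $\rho$.
\item
Algorithm~\ref{alg} with $R=1$ and $\Delta=2n\log k$ does so with
$\mathcal O(n\sqrt k(\sqrt{n\log k}+\varepsilon^{-1/2}))$ queries.
\item
For $f=4\beta f_{\rm A}$, $R=1$, and $\Delta=f(p^{(0)})$, the iterates of
Algorithm~\ref{alg} reach $f_{\rm A}\leq(1+\varepsilon)f_{\rm A}^\star$ within
$\mathcal O(k\vartheta^{3/2}+\sqrt{k\vartheta/\varepsilon})$ queries.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:scores}.
\end{proof}

The first two bounds hold however close the retained system is to being
uncontrollable. Data-independent bounds for $f_{\rm V}$ were already known for
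the Frank--Wolfe method \cite{zhao}, with better dependence on $k$ and order
$1/\varepsilon$ in the accuracy.

\begin{remark}
\label{rem:exponential}
Take $A=O$, $T=1$, $n\geq2$, and $k=2n$, with $b_i=e_i$ for $i\leq n$ and
$b_i=e_1$ for $i>n$. Then $\det W(p^{(0)})\leq(2n)^{1-n}$. Let $p_n=2^{1-n}$
and spread the remaining mass evenly over $p_1,\ldots,p_{n-1}$. Then
$\det W(p)\geq(2n)^{1-n}$, so $p$ lies in the initial sublevel set of
$f_{\rm V}$. There $\partial^2f_{\rm V}/\partial p_n^2=4^{n-1}$, whereas the
bounds in Corollary~\ref{cor:scores} for $f_{\rm V}$ are polynomial in $n$.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}

\subsection{Summary}

For self-concordant objectives, the curvature over the initial sublevel set does
not govern the deterministic first-order complexity. Beyond the classical term
$\sqrt{\Lambda/\varepsilon}$, the initial gap costs $\sqrt{\Lambda\Delta}$
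queries until $\Delta$ reaches $\Lambda$. This cost then saturates for
objectives defined everywhere. On an open domain accessed by membership tests,
it has order $\Lambda\log\Delta$ once $\Delta\geq\Lambda^7$.

\subsection{Limitations and open questions}

For $\Lambda<\Delta<\Lambda^7$, our bounds on $\cN$ differ by at most a factor
of order $\log\Lambda$, and we have not closed this gap. The lower bounds
concern deterministic methods in a dimension that grows with the number of
queries. They apply to the whole self-concordant class and do not show that
Corollary~\ref{cor:scores} is optimal for controllability scoring.

\appendix

\subsection{Proofs of Lemma~\ref{lem:hessian} and Theorem~\ref{thm:armijo}}
\label{app:hessian}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
Let $\|v\|_q\leq1/2$. By (F2) and (F3), $q\pm v\in U$ and
\begin{align*}
&D(q+v,p)+D(q-v,p)\\
&\quad=2D(q,p)+D(q+v,q)+D(q-v,q)\leq2D(q,p)+\tfrac12.
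\end{align*}
The triangle inequality and (F4) give
\begin{align*}
2\|v\|_p\leq\|q+v-p\|_p+\|q-v-p\|_p\leq4D(q,p)+2.
\end{align*}
Scaling $v$ proves \eqref{eq:poly}, also when $\|v\|_q=0$.

For the second claim, put $q_s:=q+s(p-q)$ and $a(s):=\|p-q\|_{q_s}$, so that
$D(p,q)=\int_0^1(1-s)a(s)^2\,\mathrm ds$. Let $s_0$ be the least $s\in[0,1]$
with $(1-s)a(s)\leq1/2$. For $s<s_0$ we have $a\leq2(1-s)a^2$, and hence
$\int_0^{s_0}a\leq2D(p,q)$. By (F1) and Gr\"onwall's inequality, the local norms
at $q$ and $q_{s_0}$ agree within a factor $\e^{2D(p,q)}$. By (F3), those at
$q_{s_0}$ and $p$ agree within a factor $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:armijo}]
At an iterate $p$, put $g:=\nabla f(p)$, $\delta:=f(p)-f^\star$, and
\begin{align*}
s:=g^\top(p-p^\star)=\delta+D(p^\star,p).
\end{align*}
By \eqref{eq:lambda}, $\lambda(p)^2\leq\ell:=16L(1+s)^2$. The projection
satisfies $g^\top(p-q_\alpha)\geq\|q_\alpha-p\|^2/\alpha$.

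Suppose that $\alpha\leq(1-\sigma)/\ell$ and $\|q_\alpha-p\|^2\leq1/(4\ell)$.
Then (F2) and (F3) give $q_\alpha\in U$ and
\begin{align*}
D(q_\alpha,p)\leq\ell\|q_\alpha-p\|^2\leq(1-\sigma)g^\top(p-q_\alpha),
\end{align*}
which is the Armijo condition. In particular, backtracking terminates.

Now let $\alpha$ be the accepted step. If
$\alpha<\min\{\bar\alpha,\rho(1-\sigma)/\ell\}$, then $\alpha/\rho$ was
rejected, so $\|q_{\alpha/\rho}-p\|^2>1/(4\ell)$. By (F5), the objective
decreases by at least $\sigma\rho^2/(4\ell\alpha)\geq\sigma\rho/4$.

Otherwise, use that $q_\alpha$ minimizes $g^\top(q-p)+\|q-p\|^2/(2\alpha)$ over
$C$. Comparison with $p+t(p^\star-p)$, where $t:=\min\{1,\alpha s/\bar R^2\}$,
gives $g^\top(p-q_\alpha)\geq ts/2$.

In both cases the decrease is at least $c'\min\{1,\delta\}^2/\Gamma$, where
$c'>0$ depends only on $\sigma$ and $\rho$. Thus $\delta\leq1$ after
$\lceil\Gamma\Delta/c'\rceil$ iterations. From then on, $1/\delta$ increases by
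at least $c'/\Gamma$ per iteration.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:accelerated}}
\label{app:accelerated}

As $\tau\to0$ in \eqref{eq:trial}, both $y$ and $p^+$ tend to $p$. For small
$\tau$, (F2) and (F3) therefore give $y,p^+\in U$ and
$D(p^+,y)\leq4\lambda(p)^2\tau^2\|z^+-z\|^2$. Hence every search terminates.
The accepted $\tau$ passes, and either $\tau=1/2$ or the trial $2\tau$ fails.

We index the accepted trials by $k=0,1,\ldots$ and omit the index when possible.
Define
\begin{align*}
E&:=f(p)-f^\star+\tfrac\gamma2\|z-p^\star\|^2,\\
m&:=(1-\tau)D(p,y)+\tau D(p^\star,y)+\tfrac{\gamma^+}4\|z^+-z\|^2,\\
u&:=\tau\lambda(y)/\sqrt\gamma,\qquad w:=\tau+m+u,\\
\psi&:=1+\|z-p\|_y+\lambda(y)/\sqrt\gamma.
\end{align*}
By \eqref{eq:test} and $\tau\leq1/2$,
\begin{align}
\label{eq:m}
D(p,y)\leq2m,\quad D(p^+,y)\leq m,\quad
\sqrt\gamma\|z^+-z\|\leq3\sqrt m.
\end{align}

\emph{Step 1: energy decrease.}
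Let $\ell$ be the affine approximation of $f$ at $y$. Since $z^+$ minimizes
$\tau\ell+\frac{\gamma^+}2\|\cdot-z\|^2$ over $C$,
\begin{align*}
&\tau\ell(z^+)+\tfrac{\gamma^+}2\bigl(\|z^+-z\|^2+\|z^+-p^\star\|^2\bigr)\\
&\qquad\leq\tau\ell(p^\star)+\tfrac{\gamma^+}2\|z-p^\star\|^2.
\end{align*}
Also $f(p^+)=(1-\tau)\ell(p)+\tau\ell(z^+)+D(p^+,y)$. Substituting
$\ell=f-D(\cdot,y)$ at $p$ and $p^\star$ and using \eqref{eq:test}, we obtain
\begin{align*}
E_{k+1}\leq(1-\tau_k)E_k-m_k.
\end{align*}
Since $E_0\leq2\Delta=2R^2\gamma_0$, it follows that $E_k\leq2R^2\gamma_k$ for
all $k$. The output is therefore an $\varepsilon$-solution.

\emph{Step 2: the sum of the $w_k$.}
Suppose that iterations $0,\ldots,K-1$ are performed, and sum over them.
The loop condition gives $\gamma_K\geq\varepsilon/(4R^2)$. Hence
$\sum\tau_k\leq\log(\gamma_0/\gamma_K)\leq\log(4\Delta/\varepsilon)$, and Step~1
gives $\sum m_k\leq2\Delta$. Moreover,
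\begin{align*}
\sum\frac{\tau_k}{\sqrt{\gamma_k}}
&\leq2\sum\bigl(\gamma_{k+1}^{-1/2}-\gamma_k^{-1/2}\bigr)
\leq\frac{4R}{\sqrt\varepsilon},\\
\sum\frac{m_k}{\sqrt{\gamma_k}}
&\leq\sqrt2R\sum_{E_k>0}\frac{E_k-E_{k+1}}{\sqrt{E_k}}\leq4R\sqrt\Delta.
\end{align*}
By \eqref{eq:lambda}, $u\leq\sqrt L(2\tau+4m)/\sqrt\gamma$. Therefore
\begin{align}
\label{eq:budget}
\sum w_k\lesssim\Delta+\sqrt{\Lambda\Delta}+\sqrt{\Lambda/\varepsilon}.
\end{align}

\emph{Step 3: each $w_k$ is bounded below.}
We claim that
\begin{align}
\label{eq:productive}
\tau\psi\,(1+\sqrt m)>1/100.
\end{align}
Suppose not. Since $\tau\psi=\tau+\|y-p\|_y+u$, each of these three terms is at
most $1/100$. In particular $\tau<1/2$, so the trial $2\tau$ fails. Denote its
quantities by $\gamma',y',z',p'$.

We have $y'-y=y-p$. By (F2) and (F3), $y'\in U$ and
$\lambda(y')\leq2\lambda(y)$. Integrating the Hessian along the segment gives
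$\|\nabla f(y')-\nabla f(y)\|\leq2\lambda(y)$. The step length $2\tau/\gamma'$
lies between $\tau/\gamma^+$ and $3\tau/\gamma^+$ and is at most
$4\tau/\gamma$. Thus (F5), nonexpansiveness of $P_C$, and \eqref{eq:m} give
\begin{align*}
\sqrt\gamma\|z'-z\|\leq9\sqrt m+8u\leq9(1+\sqrt m).
\end{align*}
Consequently,
\begin{align*}
\|p'-y'\|_{y'}\leq4u\sqrt\gamma\|z'-z\|\leq36/100.
\end{align*}
Hence $p'\in U$ and
$D(p',y')\leq16u^2\gamma\|z'-z\|^2\leq\frac{\gamma'}4\|z'-z\|^2$.
The trial $2\tau$ passes, which is a contradiction.

By (F4) and \eqref{eq:m}, $\tau\psi\leq4w+2\sqrt w$. Together with
\eqref{eq:productive}, this gives
\begin{align}
\label{eq:w}
w_k\gtrsim1,\qquad|\log(\tau_k\psi_k)|\lesssim w_k.
\end{align}
So the number of iterations obeys the bound \eqref{eq:budget}.

\emph{Step 4: the number of trials.}
Iteration $k$ uses at most $2+|\log_2(\tau_k/\tau_{k-1})|$ trials, where
$\tau_{-1}:=1/2$. By \eqref{eq:m} and the second claim of
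Lemma~\ref{lem:hessian}, applied twice through $p^{(k+1)}$, the local norms at
$y^{(k)}$ and $y^{(k+1)}$ agree within a factor $4\e^{2m_k+4m_{k+1}}$. In
addition,
\begin{align*}
z^+-p^+&=(1-\tau)\bigl[(z-p)+(z^+-z)\bigr],\\
\|z^+-z\|_y&\leq3\sqrt m\,\lambda(y)/\sqrt\gamma,
\end{align*}
and $\gamma/2\leq\gamma^+\leq\gamma$. Hence
\begin{align*}
|\log(\psi_{k+1}/\psi_k)|\lesssim1+m_k+m_{k+1}.
\end{align*}
With \eqref{eq:w}, this gives $|\log(\tau_{k+1}/\tau_k)|\lesssim w_k+w_{k+1}$.
Finally, $y^{(0)}=z^{(0)}=p^{(0)}$, so \eqref{eq:lambda} gives
$1\leq\psi_0\leq1+2\e^{2\Delta}\sqrt\Lambda$. Thus
$|\log\tau_0|\lesssim w_0+\Delta+\log\Lambda$. Summation and
\eqref{eq:budget} complete the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:large}}
\label{app:large}

It suffices to find a $1$-solution within distance $4R$ of $p^\star$.
Algorithm~\ref{alg} then finishes with
$\mathcal O(\sqrt\Lambda+\sqrt{\Lambda/\varepsilon})$ queries.
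Put $r:=1/(8\sqrt L)\leq R$ and $h:=D(\cdot,p^\star)\geq0$. Start with
$z:=p^{(0)}$.

\emph{One round.}
Let $z\in C$ satisfy $\|z-p^{(0)}\|\leq3R$. If $z\in U$, set $y:=z$.
Otherwise write $p_s:=p^{(0)}+s(z-p^{(0)})$. By \eqref{eq:lambda} and (F2),
$p_s\in U$ for $s=1/(12\e^{2\Delta}\sqrt\Lambda)$. Since $\Delta\geq\Lambda$,
bisection on $\log s$ takes $\mathcal O(\log(2\Delta))$ queries to find
$s\in(0,1)$ with
\begin{align*}
y:=p_s\in U,\qquad p_{(1+1/(8\Delta))s}\notin U.
\end{align*}
In this case (F2) gives
\begin{align}
\label{eq:far}
\|y-p^{(0)}\|_y\geq8\Delta,
\end{align}
so $D(p^{(0)},y)\geq\Delta\geq h(p^{(0)})$ by (F4). Therefore
\begin{align*}
\nabla h(y)^\top(y-p^{(0)})=D(p^{(0)},y)+h(y)-h(p^{(0)})\geq0.
\end{align*}
In both cases, $\nabla h(y)^\top(z-y)\geq0$.

Let $z^+$ minimize $\nabla f(y)^\top q$ over $q\in C$ with $\|q-z\|\leq r$, and
put $v:=z^+-z$. There are two possibilities.

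\emph{(a) $\nabla f(y)^\top(z^+-p^\star)>0$.}
Every point $z^++t(p^\star-z^+)$ with $0<t\leq1$ then lies outside the ball of
radius $r$ about $z$. Hence $\|v\|=r$ and $v^\top(p^\star-z^+)\geq0$. As in
\cite{richtarik}, this gives
$\|z^+-p^\star\|^2\leq\|z-p^\star\|^2-r^2$.

\emph{(b) $\nabla f(y)^\top(z^+-p^\star)\leq0$.}
By (F2) and (F3), $p^\star-v\in U$ and $h(p^\star-v)\leq1/64$. Convexity gives
\begin{align*}
\nabla h(y)^\top(z^+-p^\star)\geq\nabla h(y)^\top(y-p^\star+v)
\geq h(y)-\tfrac1{64}.
\end{align*}
Thus $h(y)+\nabla f(p^\star)^\top(z^+-p^\star)\leq1/64$, and both terms are
nonnegative. By (F4), $\|y-p^\star\|_{p^\star}\leq1/4$ and
$\|p^{(0)}-p^\star\|_{p^\star}\leq2\Delta+1/2$. Then (F3) gives
$\|y-p^{(0)}\|_y\leq4\Delta+3/2$, which excludes \eqref{eq:far}. So $y=z$ and
$\|z^+-p^\star\|_{p^\star}\leq3/8$. It follows that $z^+\in U$ and
$f(z^+)-f^\star\leq9/64+1/64<1$.

\emph{Conclusion.}
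Case (b) occurs within the first $\lfloor64\Lambda\rfloor+1$ rounds. Up to and
including the point it first produces, all iterates lie within $3R$ of
$p^{(0)}$. Run that many rounds, stopping early if an iterate leaves this ball,
and return the best iterate that lies in both the ball and $U$. This point has
the required properties.

If $U=\Real^d$, no bisection occurs. Suppose instead that a failed query at $z$
returns a unit vector $\nu$ with $\nu^\top(q-z)\leq0$ for all $q\in U$. Then
$\nu^\top(z-p^\star)\geq8r$ by (F2). Using $\nu$ in place of $\nabla f(y)$ leads
to case (a) without bisection. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower1}}
\label{app:lower1}

Let $V_k:=\{x\in\Real^N\mid x_j=0\text{ for }j>k\}$. Call a self-concordant
$g:\Real^N\to\Real$ a \emph{chain} if $\nabla g(V_k)\subseteq V_{k+1}$ for
$0\leq k<N$, and $g(x)>\min g+\varepsilon$ whenever $x_N=0$.

A chain forces $N$ queries by the standard resisting oracle \cite{ny,carmon}.
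Work in $\Real^{2N}$ with $p^{(0)}=0$ and
$f(p):=g(u_1^\top p,\ldots,u_N^\top p)$. After the $i$th query, choose a unit
vector $u_i$ orthogonal to all queries so far and to $u_1,\ldots,u_{i-1}$. The
$i$th answer then depends only on $u_1,\ldots,u_i$. If there are fewer than $N$
queries, treat the output as the next query. It is orthogonal to $u_N$ and so is
not an $\varepsilon$-solution. The function $f$ has the same bounds $L$, $R$,
and $\Delta$ as $g$.

The term $\sqrt{\Lambda/\varepsilon}$ comes from the weighted quadratic of
\cite{carmon}. Take $N:=\lfloor\sqrt{\Lambda/(20\varepsilon)}\rfloor\geq1$,
$b^2:=4N\varepsilon$, and
\begin{align*}
g(x):=\frac{(x_1-b)^2}{2N}+\frac12\sum_{j<N}(x_{j+1}-x_j)^2.
\end{align*}
Its Hessian is at most $5I$, its minimizer is $b\bm1$ with
$5\|b\bm1\|^2\leq\Lambda$, and its initial gap is $2\varepsilon\leq\Delta$. If
$x_N=0$, the Cauchy--Schwarz inequality gives
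$g(x)\geq b^2/(4N-2)>\varepsilon$. Hence $g$ is a chain.

For the other term, fix an integer $N$ and a real $\delta$ with
$3\leq\delta\leq N$, and put $\eta:=\delta/N\leq1$.

\emph{Step 1: a tridiagonal log-determinant.}
For $y\in\Real^N$, set $\hat y:=y+e_1/\delta$ and $s:=\bm1^\top\hat y$. Define
the symmetric matrix $J(y)$ by
\begin{align*}
\xi^\top J(y)\xi:=\sum_j\hat y_j\xi_j^2
+\frac1\eta\sum_{j<N}(\xi_{j+1}-\xi_j)^2.
\end{align*}
For $J(y)\succ O$, let $G(y):=J(y)^{-1}$. Suppose that $y\in V_k$ with $k\geq1$.
Under the Gaussian density proportional to $\exp(-\xi^\top J(y)\xi/2)$, the
increments $\xi_{j+1}-\xi_j$ with $j\geq k$ have variance $\eta$. They are
independent of each other and of $\xi_1,\ldots,\xi_k$. Hence
\begin{align}
\label{eq:green}
G_{jj}(y)=G_{kk}(y)+(j-k)\eta\qquad(j\geq k).
\end{align}
The same factorization gives $a_j:=G_{jj}(0)=\delta+(j-1)\eta\leq2\delta$.

On $\{J\succ O\}$, define the self-concordant function
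\begin{align*}
F_0(y):=a^\top y-\log\frac{\det J(y)}{\det J(0)}
+\frac\delta2(\bm1^\top y-3)^2.
\end{align*}
Its Hessian is positive definite, and
\begin{align}
\label{eq:gradF}
\partial_jF_0(y)=a_j-G_{jj}(y)+\delta(\bm1^\top y-3).
\end{align}
The first two terms of $F_0$ form a convex function that vanishes with its
gradient at $0$. Therefore
\begin{align}
\label{eq:values}
F_0(y)\geq\tfrac\delta2(\bm1^\top y-3)^2,\quad
F_0(0)=\tfrac92\delta,\quad F_0(e_N)\leq4\delta.
\end{align}

\emph{Step 2: size of the domain.}
We claim that $J(y)\succ O$ implies
\begin{align}
\label{eq:domain}
s>0,\qquad\eta\|\hat y\|^2\leq16s+4s^2.
\end{align}
The choice $\xi=\bm1$ gives $s>0$. Next take $\xi=\bm1-v$ with
$v_j:=\min\{\eta\hat y_j/8,1\}$. Then $\hat y_jv_j\geq0$,
$\hat y_j(1-v_j)^2\leq\hat y_j-\hat y_jv_j$, and
$v_j^2\leq\eta\hat y_jv_j/8$. Hence
\begin{align*}
0\leq s-\hat y^\top v+\tfrac4\eta\|v\|^2\leq s-\tfrac12\hat y^\top v.
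\end{align*}
Over the indices with $v_j<1$, this gives $\eta\sum\hat y_j^2\leq16s$. The
remaining $\hat y_j$ are positive and have sum at most $2s$. This proves
\eqref{eq:domain}. By \eqref{eq:values} and \eqref{eq:domain}, $F_0$ grows
superlinearly on its domain.

\emph{Step 3: adding curvature near $y=0$.}
Put $\omega:=\sqrt{\eta/40}\,\hat y$ and
\begin{align*}
B(y):=-\log\bigl(2s^2-2\|\omega\|^2\bigr).
\end{align*}
Up to a constant, this is the self-concordant barrier of the cone
$s>\|\omega\|$. Its Hessian in $(s,\omega)$ has least eigenvalue
$2/(s+\|\omega\|)^2\geq1/(2s^2)$. By \eqref{eq:domain},
\begin{align}
\label{eq:inactive}
J(y)\succ O,\ s>1\quad\Rightarrow\quad
2s^2-2\|\omega\|^2\geq s^2>1.
\end{align}
Fix a smooth convex $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and
$\varphi'=1$ on $[1,\infty)$. Define
\begin{align*}
F:=F_0+\varphi\circ B\qquad\text{on }\{J\succ O,\ s>\|\omega\|\}.
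\end{align*}
Then $F$ is convex, grows superlinearly, and blows up at the boundary. Also
$\nabla^2F\succeq\nabla^2F_0$.

Where $B<0$ or $B>1$, $F$ is locally a sum of self-concordant functions. Where
$0\leq B\leq1$, we have $2s^2-2\|\omega\|^2\geq1/\e$, and $s\leq1$ by
\eqref{eq:inactive}. There the chain rule gives
\begin{align*}
|\nabla^3(\varphi\circ B)[v,v,v]|\lesssim
\bigl(|\bm1^\top v|+\sqrt\eta\|v\|\bigr)^3.
\end{align*}
Suppose that $v^\top\nabla^2F_0(y)v<1$ at such a point. Then
$|\bm1^\top v|<1$, and $J(y+v)\succ O$ by (F2). Applying \eqref{eq:domain} at
$y$ and $y+v$ gives $\sqrt\eta\|v\|\leq\sqrt{20}+\sqrt{48}<12$. By homogeneity,
there is an absolute constant $M\geq1$ such that
\begin{align*}
|\nabla^3F[v,v,v]|\leq2\sqrt M\,(v^\top\nabla^2Fv)^{3/2}
\end{align*}
on the whole domain.

\emph{Step 4: the conjugate.}
Let $g(x):=\max_y\{x^\top y-F(y)\}$. It is finite and smooth on $\Real^N$, with
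$\nabla g=(\nabla F)^{-1}$. Conjugation preserves the last inequality for
functions with positive definite Hessian and boundary blow-up
\cite[Thm.~2.4.1]{nn}. Hence $Mg$ is self-concordant.

The minimizer of $g$ is $x^\star=\nabla F(0)$, and $g(x^\star)=-F(0)$. At $y=0$
we have $s=1/\delta$ and
$\delta^{-2}\leq2s^2-2\|\omega\|^2\leq2\delta^{-2}$. Thus
$1<B(0)\leq\delta$, every entry of $\nabla B(0)$ has modulus at most $4\delta$,
and $\nabla^2B(0)\succeq(\eta\delta^2/80)I$. Since $F\geq0$, we obtain
\begin{align*}
\|x^\star\|\leq7\delta\sqrt N,\quad
\nabla^2g(x^\star)\preceq\frac{80}{\eta\delta^2}I,\quad
g(0)-g(x^\star)\leq6\delta.
\end{align*}
So $Mg$ is an admissible instance whenever
\begin{align}
\label{eq:params}
3920MN^2/\delta\leq\Lambda,\qquad6M\delta\leq\Delta.
\end{align}

\emph{Step 5: the chain property.}
Let $x\in V_k$ with $k<N$, and let $y$ maximize $x^\top y-F_0(y)$ over
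$V_{k+1}\cap\{J\succ O\}$. Then $\partial_jF_0(y)=x_j$ for $j\leq k+1$. By
\eqref{eq:green} and \eqref{eq:gradF}, $\partial_jF_0(y)$ has the same value
for all $j\geq k+1$, namely $x_{k+1}=0$. Thus $\nabla F_0(y)=x$.

The equation for $j=N$ gives $\delta(\bm1^\top y-3)>-2\delta$, so $s>1$. By
\eqref{eq:inactive}, $F=F_0$ near $y$. Hence $\nabla g(x)=y\in V_{k+1}$.

Finally, $F(e_N)=F_0(e_N)$ by \eqref{eq:inactive}. If $x_N=0$, then
\eqref{eq:values} gives
\begin{align*}
g(x)-g(x^\star)\geq F(0)-F(e_N)\geq\delta/2>\varepsilon.
\end{align*}
Therefore $Mg$ is a chain.

\emph{Step 6: choice of parameters.}
Put $c:=1/(16000M)$, $\delta:=c\min\{\Delta,\Lambda\}$, and
$N:=\lceil\sqrt{c\Lambda\delta}\rceil$. If $\delta\geq3$, then
$\delta\leq N\leq2\sqrt{c\Lambda\delta}$, so \eqref{eq:params} holds. Hence
$\cN_{\rm full}\geq N\geq c\sqrt{\Lambda\min\{\Delta,\Lambda\}}$.
If $\delta<3$, this term is $\mathcal O(\sqrt\Lambda)$ and is covered by the
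quadratic. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower2}}
\label{app:lower2}

\emph{Step 1: the instances.}
Fix integers $N,S\geq1$, and put $\varrho:=4^{-S}/N$ and $d:=N+1+NS$. The method
knows a unit vector $u_0\in\Real^d$. It does not know the numbers
$c_j\in[10,11]$ or the vectors $u_1,\ldots,u_N$, which together with $u_0$ are
orthonormal. Set
\begin{align*}
t(p)&:=u_0^\top p/\sqrt N,&\ell_j(p)&:=t(p)+u_j^\top p-c_j,\\
q(p)&:=\|p\|^2/N-90,&U&:=\{\ell_1>0,\ldots,\ell_N>0\}.
\end{align*}
For $M\geq2$, let
\begin{align*}
\Psi(q):=\min_{v>\max\{0,q\}}\{Mv-\log v-\log(v-q)\}.
\end{align*}
Partial minimization preserves self-concordance when the Hessian is positive
definite and the minimum is attained \cite[Sec.~5.1]{nesterov}. Hence
$\Psi(q(p))$ is self-concordant on $\Real^d$. At the minimizing $v$ we have
$\Psi'=1/(v-q)=M-1/v$. Consequently, $0<\Psi'<M$ and
$0\leq\Psi''\leq(\Psi')^2$. Moreover, $\Psi'\geq M-1$ for $q\geq1$ and
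$\Psi'\leq1/|q|$ for $q<0$.

Fix a smooth $\chi:\Real\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on
$[2,\infty)$. Define $f:=f_0+P$, where
\begin{align*}
f_0&:=\tfrac12\|p\|^2+\Psi(q)-\sum_j\log\ell_j,\\
P&:=\chi(q)\sum_j\chi(2\ell_j/\varrho)\log\ell_j.
\end{align*}
The term $P$ cancels the $j$th logarithm wherever $q\geq2$ and
$\ell_j\geq\varrho$.

The function $f_0$ is self-concordant, and $P$ extends smoothly to $\Real^d$.
The first three derivatives of $\ell\mapsto\chi(2\ell/\varrho)\log\ell$ are
$\mathcal O(\varrho^{-4})$. The derivatives of $\chi(q(p))$ of orders one to
three are $\mathcal O(1)$ and vanish outside $\{1\leq q\leq2\}$. On that set,
$|\chi(2\ell_j/\varrho)\log\ell_j|\lesssim1/\varrho$. Thus the second and third
derivatives of $P$ have norm $\mathcal O(N\varrho^{-4})$.

They vanish unless $q\geq1$, where $\nabla^2f_0\succeq(M/N)I$. Take
$M:=\bar cN^2\varrho^{-4}=\bar cN^6256^S$ with a large absolute constant
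$\bar c$. Writing $|v|$ for the local norm of $f_0$, we then have
\begin{align*}
|\nabla^2P[v,v]|\leq\tfrac12|v|^2,\qquad|\nabla^3P[v,v,v]|\leq|v|^3.
\end{align*}
Hence $f$ is convex and $18f$ is self-concordant.

\emph{Step 2: the parameters.}
Let $p^\star$ minimize $f_0$. Then
\begin{align}
\label{eq:stationary}
\nu p^\star=\sum_j\frac{\nabla\ell_j}{\ell_j(p^\star)},\qquad
\nu:=1+\frac{2\Psi'(q(p^\star))}N.
\end{align}
Put $w:=\sqrt Nu_0+\sum_{j\geq1}u_j$, so that $\|w\|^2=2N$ and
$\ell_j(aw)=2a-c_j$. The point $\bar p:=5.5w$ has $\ell_j(\bar p)\geq0$. Thus
\eqref{eq:stationary} gives $(p^\star)^\top(p^\star-\bar p)\leq N$, and
\begin{align*}
\|p^\star\|^2\leq\|\bar p\|^2+2N\leq63N.
\end{align*}
So $q(p^\star)\leq-27$. Hence $f=f_0$ near $p^\star$, the point $p^\star$
minimizes $f$, and $\nu\leq2$.

By \eqref{eq:stationary}, $t(p^\star)>0$ and
\begin{align*}
1/\ell_j(p^\star)=\nu u_j^\top p^\star\leq2\bigl(\ell_j(p^\star)+11\bigr),
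\end{align*}
so $\ell_j(p^\star)\geq1/24$. Since
$\sum_j\nabla\ell_j\nabla\ell_j^\top\preceq2I$, it follows that
$\|\nabla^2f(p^\star)\|\lesssim1$.

Start at $p^{(0)}:=12\sqrt Nu_0\in U$. Then
$\|p^{(0)}-p^\star\|\leq20\sqrt N$ and $f(p^{(0)})=72N+\Psi(54)$. Using
$\log\ell_j\leq\ell_j$, we get
$f^\star\geq\Psi(-90)-w^\top p^\star\geq\Psi(-90)-12N$. Therefore $18f$ is
admissible whenever
\begin{align}
\label{eq:params2}
\kappa N\leq\Lambda,\qquad\kappa N^6256^S\leq\Delta,
\end{align}
where $\kappa\geq4$ is an absolute constant.

\emph{Step 3: the adversary.}
Divide the queries into stages $j=1,\ldots,N$ of $S$ queries each. During stage
$j$, the pairs $(u_i,c_i)$ with $i<j$ are fixed. The number $c_j$ is confined to
an interval $\mathcal I$, initially $[11-j/N,\,11-(j-1)/N]$. At the end of the
stage, choose $c_j\in\mathcal I$ and choose $u_j$ orthogonal to
$u_0,\ldots,u_{j-1}$ and to all queries so far. Every query $p$ of stage $j$
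then has $\ell_i(p)=t(p)-c_i$ for $i\geq j$.

If $t(p)$ is at most the midpoint of $\mathcal I$, replace $\mathcal I$ by its
top quarter and answer $p\notin U$. This is correct because $\ell_j(p)<0$.

Otherwise, replace $\mathcal I$ by its bottom quarter. Then $\ell_i(p)>\varrho$
for all $i\geq j$. Also $t(p)>10$, so $q(p)>10$. Near $p$, both $U$ and $f$ are
therefore determined by the pairs already fixed, and the query is answered from
them. This applies to derivatives of all orders.

Suppose that the method stops after fewer than $NS$ queries. Treat its output
$p$ as one more query, and then fix the remaining pairs as above. Either
$p\notin U$, or $t(p)>10$. In the second case, every uncancelled logarithmic
term is nonnegative because $\varrho<1$, so $f(p)\geq50N+\Psi(10)$. On the other
hand,
\begin{align*}
f^\star\leq f(6w)\leq36N+\Psi(10).
\end{align*}
Thus $p$ is not a $1$-solution for $18f$, and $\cN\geq NS$.

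Finally, set $\Lambda_0:=\kappa$ and $N:=\lfloor\Lambda/\kappa\rfloor$, and let
$S$ be the largest integer satisfying \eqref{eq:params2}. If
$\Delta\geq\Lambda^7$, then
$\Delta/(\kappa N^6)\geq\kappa^5\Delta^{1/7}\geq256\Delta^{1/7}$. Hence $S\geq1$
and $S\gtrsim\log\Delta$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:scores}}
\label{app:scores}

The simplex has diameter $\sqrt2$ and lies within distance $1$ of $p^{(0)}$.
For either objective, $W(p^{(0)})\succeq W(p^\star)/k$. Write
$W_\star:=W(p^\star)$ and $Z_i:=W_\star^{-1/2}W_iW_\star^{-1/2}\succeq O$.

The function $f_{\rm V}$ is self-concordant on $\{W\succ O\}$. Optimality in the
direction $e_i-p^\star$ gives $\tr Z_i\leq n$. The $i$th diagonal entry of
$\nabla^2f_{\rm V}(p^\star)$ is $\tr Z_i^2\leq n^2$, so $L=kn^2$ is valid. The
initial gap is at most $n\log k$, and $1\leq2n\log k\leq kn^2$.
Theorems~\ref{thm:armijo} and~\ref{thm:accelerated} give statements 1) and~2).

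For statement 3), consider $f=4\beta f_{\rm A}$ on
$U:=\{O\prec W\prec2\beta I\}$. This restriction does not change the domain test
on $C$. For $p\in U$, put $W:=W(p)$ and $Z:=W^{-1/2}W(v)W^{-1/2}$. Then
\begin{align*}
\|v\|_p^2&=8\beta\tr(Z^2W^{-1})\geq4\|Z\|^2,\\
|\nabla^3f(p)[v,v,v]|&=24\beta|\tr(Z^3W^{-1})|\leq3\|Z\|\|v\|_p^2.
\end{align*}
Hence \eqref{eq:sc} holds. If $p\in C\cap U$ and $\|v\|_p<1$, then
$W/2\prec W(p+v)\prec3W/2$, so $p+v\in U$. Thus (F2) holds at all points of
$C\cap U$. The proofs of \eqref{eq:lambda} and Theorem~\ref{thm:accelerated} use
boundary blow-up only through (F2) at such points, so they apply.

Optimality gives $\tr(Z_iW_\star^{-1})\leq f_{\rm A}^\star$. Also
$\|Z_i\|\leq\beta\|W_\star^{-1}\|\leq\vartheta$. Each diagonal entry of
$\nabla^2f(p^\star)$ is therefore at most $8\vartheta^2$, and
$L=8k\vartheta^2$ is valid. Finally, $\vartheta\geq n$ and
$4\vartheta\leq f(p^{(0)})\leq4k\vartheta$. Theorem~\ref{thm:accelerated} with
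accuracy $4\vartheta\varepsilon$ gives the claim. \hfill$\Box$

\end{document}
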